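# Finite Memory Universal Coding with a Machine Drawn Once at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Meron and Feder showed that every $K$-state time-invariant deterministic finite state (TI-DFS) machine exceeds the empirical entropy of some binary sequence by $\Omega(K^{-4/5})$ per symbol. Their sequence is built from the machine. We show that this dependence cannot be removed. We construct a list of at most $K^3$ TI-DFS machines, with $K$ states each, whose average redundancy is $O((\log K)^{25}/K)$ on every binary sequence of length at least $K^2$. Thus $O(\log K)$ random bits, drawn once and independently of the sequence, bring the expected redundancy down to $K^{-1+o(1)}$. As a lower bound, we show that no random choice of a $K$-state machine has asymptotic worst-case expected redundancy below $1/(20K)$. We also give a short proof that fresh coin tosses at every step achieve $O(1/K)$, as Rajwan and Feder conjectured.

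## I. Problem setting

Picture an encoder and a decoder that remember the past of a binary sequence only through one of $K$ states. Each state carries a probability that the next bit is 1. The next state is a fixed function of the current state and the bit. The code length $\ell_U(x^n)$ of such a TI-DFS machine $U$ is minus the base-2 logarithm of the probability that it assigns to $x^n$. Its redundancy on that sequence is

$$r_U(x^n)=\frac{\ell_U(x^n)}{n}-H_{emp}(x^n).$$

Now let the two parties draw $U$ from a distribution $\mu$ before coding starts. The draw fixes the transition table and the probabilities. After it, no coin is tossed and only the $K$-valued state changes. The sequence may depend on $\mu$, but not on the draw. This leads to the definition

$$R(\mu)=\limsup_{n\to\infty}\ \max_{x^n}\ \mathbb E_{U\sim\mu}\,r_U(x^n).$$

Theorems 1 and 2 show that, for $K\ge2$,

$$\frac1{20K}\ \le\ \inf_\mu R(\mu)\ \le\ \frac{C(\log K)^{25}}{K}.$$

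Throughout, $C$ denotes an absolute constant that may change from line to line. The proofs measure code length in nats. We write $B_p$ for the Bernoulli($p$) law on strings, KL for binary divergence, and $\theta(p)=\ln\frac p{1-p}$. For a bit $x$,

$$\ln\frac{B_q(x)}{B_p(x)}=(\theta(q)-\theta(p))(x-p)-\mathrm{KL}(p\|q).\tag{1}$$

## II. Candidate machines

**A single deterministic machine:** The exponentially decaying memory machine of [1] has redundancy $O(K^{-2/3})$, improving on the reset counter of [2]. By [1], every deterministic machine has worst-case redundancy $\Omega(K^{-4/5})$; see [3], [4] for further work. That proof uses threshold sequences, which read the machine's current probability before choosing each bit. It leaves open whether a machine-independent distribution on sequences could be equally hard.

**The randomized counter:** For machines that toss coins at every step, an $O(1/K)$ redundancy was conjectured in [2], and $O(\log K/K)$ was proved in [5]. A slowed version of Samaniego's counter [6] removes the logarithm. Its states are $i=1,\dots,K$, and state $i$ predicts $i/(K+1)$. After a 1 it moves up with probability $1-i/K$. After a 0 it moves down with probability $(i-1)/K$.

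**Proposition 1:** On every sequence of length $n\ge2$, this counter has expected redundancy at most $\log_2(1+1/K)+O(K\log(nK)/n)$.

*Proof:* Let $q$ be the empirical frequency clipped to $[1/n,1-1/n]$. The clipping costs $O(1)$ in total. Define $\Psi$ by $\Psi(i+1)-\Psi(i)=\theta(q)-\theta(i/K)$.

For $1\le i<K$, a 1 in state $i$ and a 0 in state $i+1$ each receive $K/(K+1)$ times their probability under $B_{i/K}$. By (1), their loss exceeds that of $B_q$ by at most $\ln(1+1/K)$ plus the expected increase of $\Psi$. The same holds for a 1 in state $K$ and a 0 in state 1, which receive probability $K/(K+1)$. Sum over time, noting that $\Psi$ varies by at most $K\ln(nK)$. ∎

This counter needs an endless supply of coins shared with the decoder. Tossing them in advance gives a time-varying machine, not a TI-DFS machine. In general, the equivalence of initial and step-by-step randomization fails under finite memory [7].

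**The counter with extracted coins:** On Bernoulli data, coins can be taken from the input by von Neumann's method [8]. Leighton and Rivest [9] used input randomness to estimate a bias deterministically with square error $O(\log K/K)$. Berg, Ordentlich and Shayevitz [10] reached $O(1/K)$ with a chain of sequential tests. On an individual sequence, however, the extracted bits are arbitrary. A random hash does not by itself repair them, since a repeated word has a repeated hash value.

## III. The "hash and bet" machine

Our machine hashes the extracted bits to obtain coins, and it also bets that a randomly chosen marker will recur. One collision count bounds the error of the coins from above and the expected winnings from below. The winnings therefore pay for the errors.

Several ingredients are borrowed. The spacing of the levels follows [1], [2], and their arrangement as a chain of tests resembles [10]. Betting with exponentially small risk is in the spirit of [11]. The isolation argument in Lemma 3 is familiar from tabulation hashing [12]. The list of keys is shortened by Newman's argument [13].

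Let $m$ be a sufficiently large even integer, and put

$$N=2^m,\quad J=\sqrt N,\quad G=100m,\quad b=m^{11},\quad k=4m,\quad M=4m^3,\quad T=3m^3.$$

The machine reads the input in non-overlapping pairs and assigns a probability to each pair. Tripling the number of states turns it into a bit-by-bit machine. It is specified by a *hash key* and a *marker*.

**Words and epochs:** The pairs 01 and 10 are *mixed*, and yield the extracted bits 0 and 1. The other pairs yield nothing. Extracted bits are grouped into *words* of $m$ bits, and words into *epochs* of $M$ words. A clock counts extracted bits modulo $mM$. Each pair belongs to the epoch in progress when it is read.

**The coin:** Fix a prime field $\mathbb F$ with $8m\le|\mathbb F|\le16m$. A hash key consists of a vector $\alpha_i\in\mathbb F^m$ and a table $g_i:\mathbb F\to\{0,1\}$ for each $i\le M$. The word $w$ in position $i$ of an epoch is mapped to $g_i(\langle\alpha_i,w\rangle)$.

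Split the $M$ positions into $m$ consecutive groups of size $km$, and add the values in each group modulo 2. The *coin* $\xi$ is the index of the first group whose sum is 1, or 0 if there is none. It is used throughout the next epoch. The initial coin is 0.

The *ideal law* of the coin is the law it would have if the $m$ sums were independent fair bits. Let $[v]_\xi$ be $\lfloor v\rfloor$ plus the $\xi$-th binary digit of $v$ after the point, with $[v]_0=\lfloor v\rfloor$. Under the ideal law, its mean is within $1/N$ of $v$.

**The level and its counter:** The levels are $j=100G,\dots,2J-100G$. Put

$$W_j=\min(j,2J-j),\qquad \pi_j=\frac{W_j^2}{2N}\le\frac12.$$

For $j\le J$, let $p_j=\pi_j$ and $\sigma_j=1$, and call the symbol 1 *rare*. For $j>J$, let $p_j=1-\pi_j$ and $\sigma_j=-1$, and call 0 rare.

At level $j$ the machine holds a counter $c\in(\pi_j/b)\mathbb Z$ with $|c|<W_j$. A pair with $\rho$ rare symbols adds to it

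$$\sigma_j\frac{\pi_j}b\big(\rho[b/\pi_j]_\xi-2b\big)=d+\varepsilon,$$

where

$$d=\sigma_j(\rho-2\pi_j),\qquad \varepsilon=\sigma_j\frac{\pi_j}{b}\,\rho\,\big([b/\pi_j]_\xi-b/\pi_j\big).$$

Here $d$ is the number of ones in the pair minus $2p_j$, and $\varepsilon$ is a rounding error. We have $|d|\le2$ and $|\varepsilon|\le2\pi_j/b$.

When $|c|$ reaches or passes $W_j$, the current *visit* ends. The level moves one step in the direction of the sign of $c$, staying put if there is no such level, and $c$ is reset to 0. The machine starts at level $J$ with $c=0$.

**The run counter:** A counter $z$, initially 0, increases by one on a pair of two rare symbols. It returns to 0 on a mixed pair and is otherwise unchanged. On reaching $m$ it sounds an *alarm* and is reset to 0.

**The repeat counter:** The marker $u$ is the length-$l$ prefix of a string in $\{0,1\}^m$. The string and $l\in\{1,\dots,m\}$ are uniform, which gives $mN$ equally likely choices.

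Whenever the first $l-1$ bits of a word agree with $u$, its $l$-th bit is a trial. A counter $y$, initially 0, moves to $\min(y+m,T)$ if that bit agrees with $u$. Otherwise it moves to $\max(y-m-1,0)$. On reaching $T$ it sounds an alarm and is reset to 0.

**The assigned probabilities:** In state $s$, define for each pair $a$

$$P_s(a)=B_{p_j}(a)\Big(1+\frac{Gc}{W_j^2}\,d(a)\Big).$$

This is a distribution, because $d$ has mean zero under $B_{p_j}$ and the factor in parentheses is within $1/50$ of 1. Define the *capital*

$$V(s)=1+2^{z-m}+e^{(y-T)/(3m^2)}\in[1,3].$$

Let $V^+(s,a)$ be its value after reading $a$, before any reset caused by an alarm. The machine assigns

$$Q_s(a)=\frac{P_s(a)V^+(s,a)}{\sum_{a'}P_s(a')V^+(s,a')}.$$

**The number of states:** The level and its counter take $\sum_j(4Nb/W_j+1)=O(m^{12}N)$ values. The clock takes $O(m^4)$ values. The partial inner product, the partial sum, and the current and forthcoming coins take $O(m^3)$. The run counter takes $m$. The repeat counter, with a flag for agreement with $u$ so far, takes $O(m^3)$. The total is $O(m^{23}N)$.

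**Theorem 1:** For every $K\ge2$ there is a list of at most $K^3$ TI-DFS machines with $K$ states such that, for $U$ uniform on the list and for every $n$ and $x^n$,

$$\mathbb E\,r_U(x^n)\le\frac{C(\log K)^{25}}K+\frac{CK}n.$$

The proof takes five lemmas. For an interval $I$ of pairs, let $A(I)$ be the number of run alarms in $I$. Let $\bar A(I)$ be the number of repeat alarms in $I$, averaged over the marker. Let $n_w$ count the occurrences of $w$ among the words whose bits are all extracted in $I$. The collision count is

$$\Gamma(I)=\sum_{w\in\{0,1\}^m}n_w^2.$$

The visits, the distributions $P_s$ and the run alarms do not depend on the marker.

**Lemma 1 (alarms pay):** For every hash key and every input interval $I$,

$$\mathbb E_u\sum_{t\in I}\ln\frac{Q_{s_t}(a_t)}{P_{s_t}(a_t)}\ge\frac{A(I)+\bar A(I)}4-\frac{2|I|}N-\ln3.$$

*Proof:* Under $P_s$, two rare symbols are no more likely than a mixed pair. The first event doubles $2^{z-m}$, and the second returns it to $2^{-m}$. So this term grows by at most $1/N$ in $P_s$-mean.

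The pairs 01 and 10 are equally likely under $P_s$. With $\beta=1/(3m^2)$,

$$e^{\beta m}+e^{-\beta(m+1)}\le2-\beta+\beta^2\big(m^2+(m+1)^2\big)\le2.$$

Thus the last term of $V$ grows in mean only through the floor at 0, and by at most $e^{-\beta T}\le1/N$.

The denominator of $Q_s$ is therefore at most $V(s)(1+2/N)$. Each reset after an alarm lowers $V$ by at least $3/4$, and so lowers $\ln V$ by at least $1/4$. Summing over $t$ telescopes $\ln V$ and gives the claim. ∎

**Lemma 2 (collisions cause alarms):** If $|I|\le N$, then $\Gamma(I)\le Cm^4|I|\,(1+\bar A(I))$.

*Proof:* Let $n_u$ count the words in $I$ with prefix $u$, and let $u^-$ be $u$ without its last bit. Call a nonempty $u$ *heavy* if

$$n_u>\tfrac12(1+1/m)\,n_{u^-}.$$

Let $A_u$ be the number of repeat alarms in $I$ when the marker is $u$. For heavy $u$, the untruncated steps of $y$ on these words sum to

$$mn_u-(m+1)(n_{u^-}-n_u)\ge n_u.$$

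The floor only raises $y$, and each alarm discards at most $2T$. Since $y<T$ at the end, we get $n_u\le T(1+2A_u)$.

Let $\mathcal H$ be the set of heavy strings with no heavy proper prefix. It is prefix-free, and each $u\in\mathcal H$ has $n_u\le n_{u^-}\le 2e\,2^{-|u|}|I|$. A word with no heavy prefix, itself included, has $n_w\le e\,2^{-m}|I|\le e$. Hence

$$\Gamma(I)\le e|I|+\sum_{u\in\mathcal H}n_u^2\le e|I|+2eT|I|\sum_{u\in\mathcal H}2^{-|u|}(1+2A_u).$$

Now use Kraft's inequality and $\sum_u2^{-|u|}A_u=m\bar A(I)$. ∎

**Lemma 3 (collisions bound the coin error):** Let $|I|\le N$, and let $\tau$ range over some epochs contained in $I$. Let $\xi_\tau$ be the coin computed from epoch $\tau$. Let $f_\tau$ be fixed functions into $[-1,1]$ with mean zero under the ideal law. For a uniformly random hash key,

$$\Pr\Big\{\Big|\sum_\tau f_\tau(\xi_\tau)\Big|>2k\sqrt{M\Gamma(I)}\Big\}\le2^{1-k}.$$

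*Proof:* Assume there is at least one epoch, and put $\Lambda=\sqrt{M\Gamma(I)}\ge1$. Call two epochs *linked* if they have the same word in some position. In particular, each epoch is linked to itself.

If $n_{i,w}$ epochs have word $w$ in position $i$, then $\sum_{i,w}n_{i,w}^2\le\Gamma(I)$. So there are at most $\Gamma(I)\le\Lambda^2$ ordered linked pairs. By Cauchy–Schwarz, each epoch is linked to at most $\Lambda$ epochs.

Expand the $k$-th moment of the sum over tuples $(\tau_1,\dots,\tau_k)$. There are two kinds of tuple.

First suppose that every entry is linked to another entry. Then the links contain a spanning forest on $\{1,\dots,k\}$ with no one-vertex tree. There are at most $k^k$ forests. A tree with $v\ge2$ vertices can be filled with epochs in at most $\Lambda^2\Lambda^{v-2}$ ways. These tuples contribute at most $(k\Lambda)^k$.

Otherwise some entry, say $\tau_1$, is linked to no other. In each position, its inner product differs from those of all the other entries with probability at least $1-k/|\mathbb F|\ge1/2$. These events are independent over positions. So, except with probability $m2^{-km}$, every group contains such a position.

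Condition on vectors $\alpha_i$ for which this holds. Each group sum of $\tau_1$ then includes a table entry that no other member of the tuple uses. Therefore $\xi_{\tau_1}$ has the ideal law and is independent of the other coins, and the product has conditional mean zero. These tuples contribute at most $N^km2^{-km}=m$.

The $k$-th moment is thus at most $2(k\Lambda)^k$. Since $k$ is even, Markov's inequality finishes the proof. ∎

A *window* is a string of $N$ pairs together with the clock value at its start. Fix an interval $I$ in a window and a level $j$. Number the pairs of $I$ from 1. Let $d_t,\varepsilon_t$ be the values that they would produce at level $j$, and put $S_t=d_1+\dots+d_t$ and $S_0=0$.

The mixed pairs cut $I$ into stretches. In each stretch, call the pairs of two rare symbols after the first $m$ such pairs *crowded*. Let $X$ be the number of crowded pairs, and set

$$D(I,j)=\frac{\pi_j}b\Big(2X+m^8\big(1+\sqrt{\Gamma(I)}\big)\Big).$$

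A hash key is *good* for the window if, for all $I$ and $j$, and whatever preceded the window,

$$\Big|\sum_t\varepsilon_t\Big|\le D(I,j),\qquad \Big|\sum_tS_{t-1}\varepsilon_t\Big|\le D(I,j)\max_t|S_t|.\tag{2}$$

**Lemma 4 (a short list of keys):** There is a list of $8N^2$ hash keys such that, for every window, all but a fraction $2/N$ of them are good.

*Proof:* Fix a window, $I$ and $j$. Both parts of (2) ask for a bound $D(I,j)$ on a sum $\sum\omega_t\varepsilon_t$, with weights $|\omega_t|\le1$ that do not depend on the key. We bound this sum in units of $\pi_j/b$.

The crowded pairs contribute at most $2X$. The other pairs contain at most $(2m+1)mM\le12m^5$ rare symbols per epoch. Those in the first two epochs meeting $I$ contribute at most $24m^5$.

All remaining pairs use coins computed from epochs contained in $I$. Centering $[b/\pi_j]_\xi$ at its ideal mean changes their contribution by at most $2|I|/N\le2$. What is left has the form $12m^5\sum_\tau f_\tau(\xi_\tau)$, as in Lemma 3. Except with probability $2N^{-4}$, its absolute value is at most $192m^{15/2}\sqrt{\Gamma(I)}$.

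This gives the required bound for large $m$. There are at most $N^2$ intervals, $2J$ levels and two choices of weights. So a uniform key fails to be good with probability at most $1/N$.

Now draw $8N^2$ keys independently. By Chernoff's bound, at least $16N$ of them fail on a given window with probability at most $e^{-8N/3}$. There are only $4^NmM$ windows, so some list works for all of them. ∎

Cut the input into consecutive windows, and cut each window at the ends of visits. Call the resulting intervals *pieces*. Fix $q$ between the smallest and the largest $p_j$. Put $\Delta_j=\theta(q)-\theta(p_j)$, so that $|\Delta_j|\le2m$.

**Lemma 5 (loss on one piece):** Let $I$ be a piece at level $j$, on which the counter goes from $c$ to $c'$, before any reset. Suppose that $D\ge0$ bounds the absolute value of every partial sum of the $\varepsilon_t$, and that $|\sum S_{t-1}\varepsilon_t|\le D\max_t|S_t|$. Put $Y=D^2/(\pi_j|I|)$. Then

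$$\sum_{t\in I}\ln\frac{B_q(a_t)}{P_{s_t}(a_t)}\le\Delta_j(c'-c)-\frac{G(c'^2-c^2)}{2W_j^2}+\frac{7G^2|I|}N+\frac G5+82GY.\tag{3}$$

*Proof:* Drop the subscript $j$. Let $E_t$ be the partial sums of $\varepsilon_t$, and let $c_t=c+S_t+E_t$. Write $S$ and $E$ for the final sums. Since $|c_t|<W+3$, we have $|S_t|\le3W+D$.

We first compare $B_q$ with $B_p$. The function $\psi(\theta)=\ln(1+e^\theta)$ satisfies $\psi''(\theta+v)\ge\psi''(\theta)e^{-|v|}$. Integrating twice gives

$$\mathrm{KL}(p\|q)\ge p(1-p)\big(|\Delta|-1+e^{-|\Delta|}\big)\ge\frac{p(1-p)\Delta^2}{2+|\Delta|}\ge\frac{\pi\Delta^2}{8m}.$$

By (1) and $S=c'-c-E$,

$$\sum_t\ln\frac{B_q(a_t)}{B_p(a_t)}\le\Delta(c'-c)+|\Delta|D-\frac{|I|\pi\Delta^2}{4m}\le\Delta(c'-c)+mY.\tag{4}$$

We next compare $P_s$ with $B_p$. From $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$,

$$\sum_t\ln\frac{P_{s_t}(a_t)}{B_p(a_t)}\ge\frac G{W^2}\sum_t c_{t-1}d_t-\frac{G^2}{W^2}\sum_t d_t^2.$$

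Moreover,

$$\sum_tc_{t-1}d_t=\frac{c'^2-c^2}2-\frac12\sum_t(d_t+\varepsilon_t)^2-\sum_tc_{t-1}\varepsilon_t.$$

Each pair satisfies $d^2\le2\rho+2\pi=2\sigma d+6\pi$ and $\varepsilon^2\le\pi$. Hence

$$\sum_t d_t^2\le6\pi|I|+2|S|,\qquad \frac12\sum_t(d_t+\varepsilon_t)^2\le7\pi|I|+2|S|.$$

Since $\sum E_{t-1}\varepsilon_t\le E^2/2$, we also have

$$\sum_tc_{t-1}\varepsilon_t\le WD+D(3W+D)+D^2/2\le4WD+2D^2.$$

Combine these bounds, using $\pi/W^2=1/(2N)$ and $W\ge100G$. The result is

$$\sum_t\ln\frac{P_{s_t}(a_t)}{B_p(a_t)}\ge\frac{G(c'^2-c^2)}{2W^2}-\frac{7G^2|I|}N-G\Big(0.12+\frac{5D}W+\frac{2D^2}{W^2}\Big).$$

The last parenthesis is at most $1/5+81D^2/W^2$. Also $D^2/W^2\le Y$, because $|I|\le N$. Subtracting from (4) gives (3). ∎

*Proof of Theorem 1:* Use the $8N^2$ keys of Lemma 4 together with the $mN$ markers. Appending a bit if necessary, suppose that the input consists of $n'$ pairs. Let $q$ be the empirical frequency clipped to the range of the $p_j$. The clipping costs $O(m^2/N)$ per symbol, and an appended bit costs $O(m)$.

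There are $w=\lceil n'/N\rceil$ windows. The last is padded arbitrarily, only for the purpose of defining good keys. Fix a key and sum (3) over all pieces.

*The error terms.* In a window where the key is good, take $D=D(I,j)$. This is allowed, since $D(I,j)$ does not increase when $I$ is replaced by a prefix.

A stretch with $v$ pairs of two rare symbols sounds at least $\lfloor v/m\rfloor$ run alarms. Thus $X\le mA(I)$, and clearly $X\le|I|$. By Lemma 2,

$$Y\le\frac{Cm^{16}}{b^2}\Big(1+A(I)+\frac{\Gamma(I)}{|I|}\Big)\le\frac C{m^2}\big(1+A(I)+\bar A(I)\big).$$

For large $m$ it follows that $82GY\le\frac14(1+A(I)+\bar A(I))$.

In any other window, take $D=2\pi_j|I|/b$. Then $82GY\le|I|$, so these terms total at most $N$ over that window.

*The counter terms.* The first two terms of (3) telescope within each visit. A completed visit with final counter value $c'$ contributes at most $\Delta_jc'-G/2$.

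Define $\Phi$ on the levels by $\Phi(j+1)-\Phi(j)=\Delta_jW_j$. It varies by at most $4mN$. We claim that a visit leading from $j$ to $j'$ satisfies

$$\Delta_jc'\le\Phi(j')-\Phi(j)+9m.$$

The overshoot of the counter is less than 3 and costs at most $6m$. This proves the claim for an upward move. For a downward move, use in addition

$$\Delta_{j-1}W_{j-1}-\Delta_jW_j\le2m+\big(\theta(p_j)-\theta(p_{j-1})\big)W_j\le2m+8.$$

The last step holds because $\theta(W^2/2N)$ has derivative at most $4/W$ in $W$ for $W\le J$. A blocked move at an extreme level has $\Delta_jc'\le0$, by the choice of $q$. This proves the claim.

So each completed visit contributes at most $-41m$, apart from its increment of $\Phi$. An unfinished last visit contributes at most $2mJ$.

*The total.* Each piece carries a constant charge of at most $G/5+1/4\le21m$. The number of pieces is at most $w$ plus the number of completed visits. The completed visits thus cancel all but $21mw$ of these charges.

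Let $w_{bad}$ be the number of windows where the key is not good, and let $A,\bar A$ count the alarms over the whole input. We obtain

$$\sum_t\ln\frac{B_q(a_t)}{P_{s_t}(a_t)}\le\frac{A+\bar A}4+Nw_{bad}+C\Big(\frac{m^2n'}N+mN\Big).$$

Lemma 1 cancels the first term after averaging over the marker. By Lemma 4, $Nw_{bad}$ averages to at most $2w$ over the keys. The expected code length therefore exceeds the empirical entropy by $O(m^2n/N+mN)$ in total.

Finally, take the largest even $m$ for which our bound $Cm^{23}2^m$ on the number of states is at most $K$. Then $m^2/N=O((\log K)^{25}/K)$ and $mN=O(K)$. The list has $8mN^3\le K^3$ members. Bounded values of $K$ are covered by the machine that always predicts $1/2$. ∎

Averaging Theorem 1 over the sequence gives a limit on lower bound proofs.

**Corollary 1:** Let $K\ge2$ and $n\ge K^2$. For every distribution on $\{0,1\}^n$, some $K$-state TI-DFS machine has expected redundancy $O((\log K)^{25}/K)$.

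In particular, the $K^{-4/5}$ bound of [1] cannot be witnessed by any random sequence chosen independently of the machine.

## IV. Lower bound

A worst-case $\Omega(1/K)$ bound for Bernoulli sources is due to Leighton and Rivest [9]. For a randomly drawn machine we need a single prior that is hard for every machine. We obtain one by combining their tree theorem with the van Trees inequality.

**Theorem 2:** Draw $p$ from the density $\nu(p)=30p^2(1-p)^2$, and then draw the sequence from $B_p$. Every $K$-state TI-DFS machine $U$ satisfies

$$\liminf_{n\to\infty}\mathbb E\,r_U(X^n)\ge\frac1{20K}.$$

Consequently, $R(\mu)\ge1/(20K)$ for every distribution $\mu$ on such machines.

*Proof:* For $0<p<1$, let $\lambda_p$ be the limiting time-average distribution of the state. View the machine as a directed graph with edges labelled 0 and 1, of weights $1-p$ and $p$.

Consider the acyclic edge sets with at most one edge leaving each state, and with the largest possible number of edges. Weight each such forest by the product of its edge weights. The Markov chain tree theorem [9] states that $\lambda_p(s)$ is the weighted fraction of these forests in which the initial state lies in the tree rooted at $s$.

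All these forests have the same number of edges, which is at most $K-1$. So, with $\theta=\theta(p)$,

$$\lambda_p(s)=\frac{1}{Z(\theta)}\sum_{i=0}^{K-1}a_{s,i}e^{i\theta},\qquad Z(\theta)=\sum_{s,i}a_{s,i}e^{i\theta},$$

where the $a_{s,i}\ge0$ do not depend on $p$.

Thus $s$ is a marginal of a pair $(s,i)$ whose Fisher information about $\theta$ is $(\ln Z)''$. Since $(\ln Z)'$ increases and stays in $[0,K-1]$, we have $\int(\ln Z)''\,d\theta\le K-1$. The Fisher information $\mathcal I(p)$ of $s$ about $p$ therefore satisfies

$$\int\nu\,\mathcal I\,dp\le30\int(\ln Z)''\,p(1-p)\,d\theta\le\frac{15}2(K-1).$$

The van Trees inequality [14] says that, for a smooth family and a smooth prior vanishing at the endpoints, every estimator has Bayes square error at least

$$\Big(\int\nu\,\mathcal I\,dp+\int\frac{\nu'^2}{\nu}\,dp\Big)^{-1}.$$

Here the second integral equals 40. Hence the probability $\hat p(s)$ carried by the state satisfies

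$$\mathbb E\,(\hat p(s)-p)^2\ge\frac2{15K+65}.$$

Given $p$, the mean of $H_{emp}$ is at most the entropy of $p$. By Pinsker's inequality, $\mathbb E\,r_U(X^n)$ is therefore at least twice the time average of $\mathbb E(\hat p(s_t)-p)^2$. In particular it is nonnegative, and its lower limit is at least $4/(15K+65)\ge1/(20K)$. Fatou's lemma, applied to the average over $U\sim\mu$, gives the last assertion. ∎

**Remark:** Theorem 1 concerns the expected code length. It uses the fact that a lucky marker can code below the empirical entropy, and it makes no high-probability claim. Each machine on the list still has its own bad sequence. We have not optimized the power of the logarithm, and the gain over $K^{-4/5}$ appears only for very large $K$. We do not know whether the logarithms can be removed, or whether a list of size $K^{o(1)}$ suffices.
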